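# Byzantine-Robust Learning on Heterogeneous Data via Optimally Resilient Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

On heterogeneous data, Byzantine clients can keep federated learning away from every stationary point. Liu et al. (2023) bound the resulting error for gradient splitting on top of an $(f,\lambda)$-resilient aggregation rule (AGR), where $f$ of the $n$ clients are Byzantine. Every such rule has $\lambda\ge f/(n-f)$, and the best known dimension-free coefficient, $2f/(n-f)$, comes from a search over subsets of clients. In this paper, we close this gap. We construct a weighted average that is $(f,\frac{f}{n-f})$-resilient for every $f<n/2$, in every dimension and every norm, at the cost of computing pairwise distances. Under the assumptions of Liu et al., SGD with this rule reaches the error floor $\min\{\frac{f}{n-f}D,\frac{f}{n-2f}\kappa\}$, where $\kappa$ is the gradient dissimilarity and $D\le 2\kappa$ is its pairwise version. The first constant is optimal for all $f<n/2$, and the second for all $f\le n/3$. A second rule reaches the floor $\frac{f}{n-f}D$ given $D$, without knowing $f$. We also show that the bound of Liu et al. fails as stated, and that the optimal floor can depend on the dimension only when $f>n/3$.

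## 1 Introduction

In Federated Learning (FL) (McMahan et al., 2017), a server trains a model from gradients that clients compute on their own data. Some clients may be Byzantine and report arbitrary vectors (Blanchard et al., 2017). The usual defense is a robust AGgregation Rule (AGR). When the data is non-IID, an unusual honest gradient cannot be told apart from a forged one. Every defense therefore has an *error floor*, a gradient norm below which it guarantees no progress.

Liu et al. (2023) study this floor when every honest gradient is within $\kappa$ of the global gradient and the sampling variance is at most $\sigma^2$. Their method, GAS, splits gradients into $p$ sub-vectors and runs an $(f,\lambda)$-resilient AGR on each. Such an AGR misses the honest mean by at most $\lambda$ times the honest diameter. Their main result (their Proposition 1) states that the average squared gradient norm is asymptotically at most

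$$
\mathcal O\Big((\kappa^2+\sigma^2)\Big(1+\frac{n-f+1}{p}\Big)\Big(1+\lambda^2+\frac1{n-f}\Big)\frac{f^2}{(n-f)^2}\Big).\tag{1}
$$

This leaves open how small $\lambda$ and the floor can be, and whether the server has to know $f$. Our contributions are as follows.

- We propose Score-Inverse Weighting (SIW), an AGR with resilience coefficient exactly $f/(n-f)$ in every norm. It meets the lower bound of Farhadkhani et al. (2022), which to our knowledge was known to be attainable in Euclidean space only for $d=1$.
- We prove that the squared floor of SGD with SIW is at most $4\kappa^2f^2/(n-f)^2$ for all $f<n/2$. The factors of (1) that involve $p$ and $\lambda$ disappear. The precise floor is given in Proposition 1, and matching lower bounds in Proposition 4.
- We propose Conflict-Count Weighting (CCW), which takes a bound on the honest diameter in place of $f$. It attains the optimal coefficient for all $0\le f<n/2$ simultaneously.
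- We locate the curse of dimensionality. The squared error of GAS can grow linearly with $p$, contrary to (1). The optimal floor does not depend on the dimension for $f\le n/3$. It does for $f\ge(n+4)/3$, but by a factor below $1.28$.

## 2 Related Works

**IID defenses.** Blanchard et al. (2017) score gradients by the distances to their neighbors. Yin et al. (2018) analyze the coordinate-wise median and trimmed mean. El Mhamdi et al. (2018) use Minimum Diameter Averaging (MDA). Farhadkhani et al. (2022) define $(f,\lambda)$-resilience and prove $\lambda\ge f/(n-f)$. They obtain twice this value for MDA, and $\min\{2\sqrt{n-f},\sqrt d\}$ times this value for the trimmed mean. Karimireddy et al. (2021) propose centered clipping and show that defenses without memory suffer from sampling noise. Choudhary et al. (2024) attack defenses that process coordinates in chunks.

**Non-IID defenses.** Karimireddy et al. (2022), Allouah et al. (2023) and Shi et al. (2025) bound dissimilarity in mean square, for which the floor scales as $\sqrt{f/n}$. Peng et al. (2024) use the same uniform bound $\kappa$ as Liu et al. They prove that no AGR guarantees an error below $\kappa\min\{f/(n-2f),1\}$. Sharma et al. (2026) show that centered clipping maintains the error $f\kappa/(n-2f)$ on noiseless gradients with a fixed mean, given a good initial center and a radius tuned to $f$ and $\kappa$. That constant is therefore not ours. Appendix B.4 compares the guarantees.

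**Ideas that we use.** Weighting points by their outlyingness goes back to Stahel (1981) and Donoho (1982). Our refinement step is a relative of centered clipping and of its version with a data-dependent threshold (Gaucher et al., 2026). Lemma 2 is a resilience bound in the sense of Steinhardt et al. (2018). Counting conflicts resembles the degree test for vertex cover (Buss and Goldsmith, 1993). The smallest ball around all candidate means, used in Proposition 5, appears in Cambus et al. (2025).

## 3 Notations and Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$ and $\bar x_S=\frac1{|S|}\sum_{i\in S}x_i$. The *diameter* of $(x_i)_{i\in S}$ is $\max_{i,j\in S}\|x_i-x_j\|$, and its *radius* is $\max_{i\in S}\|x_i-\bar x_S\|$. Unless stated otherwise, norms are Euclidean and $1\le f<n/2$. We put

$$
m=n-f,\qquad c=n-2f,\qquad \lambda_*=f/m .
$$

**Federated learning.** The honest clients form an unknown set $\mathcal H$ of size $m$. The objective is $\mathcal L=\frac1m\sum_{i\in\mathcal H}\mathcal L_i$ on $\mathbb R^d$, and $\Delta=\mathcal L(w^0)-\inf\mathcal L<\infty$. (Liu et al. write the objective as an average over all clients, but their proof targets the honest average.) In round $t$, honest client $i$ sends the mean $g_i^t$ of $B\ge1$ stochastic gradients $\nabla\mathcal L_i(w^t;\xi)$. All samples are fresh and independent. The protocol analyzed by Liu et al. is the case $B=1$.

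**Byzantine threat model.** The other $f$ clients send arbitrary vectors. They may collude and may see all current and past messages.

**Robust AGRs.** The server applies an AGR $\mathcal A$ and a learning rate $\eta$:

$$
w^{t+1}=w^t-\eta\hat g^t,\qquad \hat g^t=\mathcal A(g_1^t,\dots,g_n^t).
$$

## 4 The Challenges of Gradient Splitting

GAS scores each client by summing, over the $p$ blocks, the distance from its sub-vector to the output of the base AGR. It then averages the $m$ gradients with the lowest scores. Two examples show that neither the $\kappa$ term nor the $\sigma$ term of (1) holds with a universal constant. Both satisfy the assumptions in Section 6 with $L=1$ and use the prescribed learning rate $\eta=1/2$. Below, $\mathbf e_1$ is the first basis vector.

**Splitting can amplify heterogeneity.** Let $n=5$, $f=1$, $\sigma=0$ and $p=d\ge3$. The base AGR is the scalar median, which is $(1,1)$-resilient. Put $u=\kappa(1,\dots,1)/\sqrt d$. Two honest clients have loss $\frac12\|w+u\|^2$ and two have loss $\frac12\|w-u\|^2$, so $\nabla\mathcal L(w)=w$. The Byzantine client sends $w-\frac12\kappa\sqrt d\,\mathbf e_1$.

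The coordinate-wise median is $w-\kappa\mathbf e_1/\sqrt d$. In units of $\kappa/\sqrt d$, the Byzantine message has score $d/2-1$, the message $w-u$ has score $d-1$, and $w+u$ has score $d+1$. GAS drops one copy of $w+u$ and outputs $w-v$, where $v=\frac14(u+\frac12\kappa\sqrt d\,\mathbf e_1)$. Hence $w^t\to v$ and

$$
\lim_{t\to\infty}\|\nabla\mathcal L(w^t)\|^2\ge p\kappa^2/64 ,
$$

whereas (1) is $\mathcal O(\kappa^2)$ for all $p$.

**Sampling noise costs $f/n$ and not $f^2/n^2$.** This example adapts an idea of Karimireddy et al. (2021). Let all honest losses be $\frac12\|w\|^2$, and let $B=1$ and $q=f/(2m)$. A stochastic gradient is $w+\sigma q^{-1/2}(Z-q)\mathbf e_1$ with $Z\sim\mathrm{Bernoulli}(q)$. The Byzantine clients send $w-\sigma\sqrt q\,\mathbf e_1$.

By Markov's inequality, with probability at least $1/2$ at most $f$ honest clients draw $Z=1$. At least $m$ messages then equal the Byzantine one. Every resilient AGR returns that message, and so does GAS. In that event,

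$$
\sigma^2q=\|2w^{t+1}-w^t\|^2\le5(\|w^{t+1}\|^2+\|w^t\|^2).
$$

Taking expectations and averaging gives

$$
\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(w^t)\|^2\ge\frac{\sigma^2f}{40(n-f)}.\tag{2}
$$

For $f=1$, $p=d=n$ and the median, (1) would give $\mathcal O(\sigma^2/n^2)$.

The first example calls for a different rule. The second shows which noise term a correct bound must contain.

## 5 Score Weighting Based Approach

Like GAS, SIW scores its inputs $x_1,\dots,x_n$. It then gives high-scoring inputs a weight inversely proportional to their score, where GAS would discard them. The rule is defined for any norm and has three steps.

**Identification.** For $y\in\mathbb R^n$, let $\mathrm{TM}(y)$ be the mean of the $c$ entries that remain after deleting the $f$ largest and the $f$ smallest. Define

$$
r_i=\mathrm{TM}\big(\|x_i-x_1\|,\dots,\|x_i-x_n\|\big),\qquad i\in[n].
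$$

**Aggregation.** This step takes scores $0\le s_i\le s_i'$. Order the clients by nonincreasing $s_i$, breaking ties by index, and let $Q$ be the set of clients in positions $f+1,\dots,2f$. The output is

$$
\mathsf W(s,s')=\frac{\sum_i\alpha_ix_i}{\sum_i\alpha_i},\qquad
\alpha_i=\begin{cases}1,&s_i\le\tau,\\ \tau/s_i,&s_i>\tau,\end{cases}
$$

where $\tau\ge0$ solves

$$
\sum_{i\in Q}(1-\alpha_i)s_i'=\sum_{i\in Q}(\tau-s_i)_+ .\tag{3}
$$

Each $i\in Q$ contributes to the right side minus the left side a continuous, strictly increasing function of $\tau$ that vanishes at $s_i$. So (3) has a unique solution, and $\tau\ge\min_{i\in Q}s_i$. In particular, some weights equal $1$.

The first estimate is $z_0=\mathsf W(r,r)$. For this estimate, $\tau$ is just the mean of the scores in $Q$.

**Refinement.** For $k=0,\dots,K-1$, compute $z_{k+1}=\mathsf W(s,s')$ with

$$
s_i=\min\{r_i,\|x_i-z_k\|\},\qquad s_i'=\max\{r_i,\|x_i-z_k\|\}.
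$$

SIW outputs $z_K$. The optimal resilience coefficient already holds for $K=0$. Refinement preserves it and adds the guarantee in terms of $\kappa$.

**When $f$ is unknown.** CCW takes a number $\hat D\ge0$ in place of $f$. Let $\phi_i=|\{j:\|x_i-x_j\|>\hat D\}|$ be the number of conflicts of client $i$. Let $h$ be the smallest nonnegative integer such that at most $h$ clients have $\phi_i>h$. CCW outputs the weighted average with weights

$$
\alpha_i=\begin{cases}\dfrac{n-h}{n-h+(\phi_i-h)_+},&\phi_i<n/2,\\[2mm] 0,&\phi_i\ge n/2.\end{cases}
$$

If all weights vanish, it outputs the center of a smallest ball that is centered at an input and contains more than $n/2$ inputs.

## 6 Theoretical Analysis

We use the four assumptions of Liu et al. They are required for all $w,w'\in\mathbb R^d$ and $i\in\mathcal H$.

**Assumption 1 (Unbiased Estimator).** $\mathbb E_\xi\nabla\mathcal L_i(w;\xi)=\nabla\mathcal L_i(w)$.

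**Assumption 2 (Bounded Variance).** $\mathbb E_\xi\|\nabla\mathcal L_i(w;\xi)-\nabla\mathcal L_i(w)\|^2\le\sigma^2$.

**Assumption 3 (Gradient Dissimilarity).** $\|\nabla\mathcal L_i(w)-\nabla\mathcal L(w)\|\le\kappa$.

**Assumption 4 (Lipschitz Smoothness).** $\|\nabla\mathcal L(w)-\nabla\mathcal L(w')\|\le L\|w-w'\|$.

Let $D\le2\kappa$ be any uniform bound on $\|\nabla\mathcal L_i(w)-\nabla\mathcal L_j(w)\|$ for $i,j\in\mathcal H$. This adds no assumption, since $D=2\kappa$ is always valid. Define

$$
e_*=\min\Big\{\frac{f}{n-f}D,\ \frac{f}{n-2f}\kappa\Big\},\qquad
e_K=e_*+\Big(\frac34\Big)^K(\lambda_*D-e_*).
$$

**Definition 1 (Farhadkhani et al., 2022).** An AGR $\mathcal A$ is *$(f,\lambda)$-resilient* if, for all inputs and all $S\subseteq[n]$ of size $n-f$,

$$
\|\mathcal A(x_1,\dots,x_n)-\bar x_S\|\le\lambda\max_{i,j\in S}\|x_i-x_j\| .
$$

Our main result is the following.

**Proposition 1 (Convergence).** *Under Assumptions 1–4, SGD with SIW and $0<\eta\le1/L$ satisfies, for all $T,B\ge1$ and $K\ge0$,*

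$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L(w^t)\|^2\le\frac{2\Delta}{\eta T}+e^2,\tag{4}
$$

*where*

$$
e=e_K+\frac{\sigma}{\sqrt B}\Big(20\sqrt{\frac f{n-2f}}+\frac1{\sqrt{n-f}}\Big).
$$

The proof is in Appendix B.1. SIW does not need to know $\kappa$, $D$ or $\sigma$. With $\eta=1/L$, the root mean square gradient norm is at most $e_*+\varepsilon$ for

$$
T=\mathcal O\Big(1+\frac{L\Delta}{\varepsilon^2}\Big),\qquad
B=\mathcal O\Big(1+\frac{f\sigma^2}{(n-2f)\varepsilon^2}\Big),\qquad
K=\mathcal O\big(\log(2+\kappa/\varepsilon)\big).
$$

For $B=1$, $\eta=1/(2L)$ and $f\le n/3$, inequality (2) shows that no resilient AGR improves the order of the noise term.

Proposition 1 rests on a deterministic bound. The bound treats noise separately because the diameter of the noisy gradients can be of order $\sqrt n\,\sigma$.

**Proposition 2 (Optimal resilience).** *Fix any norm on $\mathbb R^d$, any inputs, and any $S\subseteq[n]$ of size $m$. Suppose that $x_i=u_i+\delta_i$ for $i\in S$, where $(u_i)_{i\in S}$ has diameter at most $D$ and radius at most $\kappa$, $\sum_{i\in S}\delta_i=0$, and $\frac1m\sum_{i\in S}\|\delta_i\|^2\le\nu^2$. Then*

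$$
\|z_K-\bar x_S\|\le e_K+20\nu\sqrt{f/(n-2f)} .
$$

*In particular, SIW is $(f,\frac f{n-f})$-resilient for every $K\ge0$.*

The last claim follows from $\nu=0$ and $e_K\le\lambda_*D$. It holds, for instance, in the norm that sums the Euclidean norms of $p$ sub-vectors, with the same coefficient for every $p$.

**Proposition 3 (Unknown number of Byzantine clients).** *The following hold for every $0\le f<n/2$.*

*(a) In any norm, if a set $S$ of $n-f$ inputs has diameter at most $\hat D$, then the output of CCW is within $\frac f{n-f}\hat D$ of $\bar x_S$.*

*(b) Under Assumptions 1–4, SGD with CCW, $\hat D=(1+\gamma)D$, $0<\gamma\le1$ and $0<\eta\le1/L$ satisfies (4) with*

$$
e=(1+\gamma)\frac f{n-f}D+\frac{9\sigma}{\gamma}\sqrt{\frac nB}.
$$

Thus not knowing $f$ leaves the floor $\lambda_*D$ unchanged, although our bound then asks for larger batches. Some side information is necessary: a rule that is exact for $f=0$ at every scale is the plain average, which tolerates no Byzantine client.

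The next two results apply to all algorithms, including those that use memory, randomness and arbitrarily many rounds. The first uses the standard indistinguishability argument (cf. Farhadkhani et al., 2022; Peng et al., 2024).

**Proposition 4 (Lower bound).** *For every algorithm, every $d\ge1$, $L>0$ and $0\le D\le2\kappa$, there is a quadratic instance with these parameters and $\sigma=0$ on which the output $\hat w$ satisfies $\mathbb E\|\nabla\mathcal L(\hat w)\|^2\ge\min\{e_*,\kappa\}^2$.*

Hence the floor in Proposition 1 is exact whenever $e_*\le\kappa$. This covers all $f\le n/3$. It also covers all $f<n/2$ when only the pairwise bound $D$ is prescribed, because Assumption 3 then holds with $\kappa=D$ and $e_*=\lambda_*D$.

Now suppose that only $\kappa>0$ is prescribed and $\sigma=0$. Let $F_d$ be the infimum of all $e$ such that, for every $L$ and every bound on $\Delta$, some algorithm guarantees $\mathbb E\|\nabla\mathcal L(\hat w)\|^2\le e^2$ in dimension $d$.

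**Proposition 5 (Role of the dimension).** *If $f\le n/3$, then $F_d=f\kappa/(n-2f)$ for all $d$. If $f>n/3$, then*

$$
\kappa=F_1\le F_d\le\kappa\sqrt{(1+\sqrt5)/2}<1.28\,\kappa .
$$

*Moreover, $F_d>\kappa$ whenever $3f\ge n+4$ and $d\ge n-2f+2$.*

In particular, the lower bound of Peng et al. (2024) is not attainable in this last regime.

## 7 Conclusion and Discussion

We have shown that the optimal resilience coefficient is $f/(n-f)$ in every dimension and norm, and that an explicit weighted average attains it. This gives a convergence guarantee under the assumptions of Liu et al. whose floor is exact in terms of $D$ for every honest majority, and exact in terms of $\kappa$ for $f\le n/3$. To reach the floor $\lambda_*D$, the server needs to know only one of $f$ and $D$.

**Discussion.** We have not determined $F_d$ for $f>n/3$ and $d\ge2$. There SIW is within a factor $2f/(n-f)<2$ of the optimum, and the sharper upper bound of Proposition 5 enumerates subsets. We do not claim that our batch sizes are optimal for algorithms with memory. The results are theoretical, and we report no experiments.

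## A Computation Cost

Suppose that a norm can be evaluated in time $\mathcal O(d)$. Identification costs $\mathcal O(n^2(d+\log n))$. Equation (3) is piecewise linear with at most $f$ breakpoints, so one scan of the sorted scores solves it. Each aggregation step therefore costs $\mathcal O(n(d+\log n))$, and SIW costs $\mathcal O(n(n+K)(d+\log n))$. CCW costs $\mathcal O(n^2(d+\log n))$. For $K\le n$ and $d\ge\log n$, both are $\mathcal O(n^2d)$, the cost of GAS with Multi-Krum.

## B Convergence Analysis

### B.1 Proof for Propositions 1 and 2

We work in the setting of Proposition 2 and write $\mu=\bar x_S=\bar u_S$ and $\mathcal B=[n]\setminus S$. The quantity $e_K$ is a convex combination of $e_*$ and $\lambda_*D$, so it is nondecreasing in $D$ and $\kappa$. We may therefore take $D$ and $\kappa$ to be the exact diameter and radius, which gives $\kappa\le D\le2\kappa$. By a limit, we may also assume $\nu>0$. Put

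$$
\nu_c=\nu\sqrt{m/c},\qquad\nu_f=\nu\sqrt{m/f},\qquad\epsilon=\nu_c+\nu_f .
$$

By Cauchy–Schwarz, the mean of $\|\delta_i\|$ over any $c$ indices of $S$ is at most $\nu_c$, and over any $f$ indices it is at most $\nu_f$. Since $m=c+f$,

$$
\lambda_*\epsilon=\nu\sqrt{\frac fc}\cdot\frac{\sqrt f+\sqrt c}{\sqrt m}\le\sqrt2\,\nu\sqrt{\frac fc}.\tag{5}
$$

**Lemma 1.** *The map $\mathrm{TM}$ is nondecreasing in each entry, and $\mathrm{TM}(a\mathbf 1\pm y)=a\pm\mathrm{TM}(y)$ for $a\in\mathbb R$. For $j\le m$, the $(f+j)$-th largest entry of $y$ is at most the $j$-th largest entry of $(y_i)_{i\in S}$. Consequently,*

$$
\mathrm{TM}(y)\le\max_{I\subseteq S,\,|I|=c}\bar y_I .
$$

*Proof.* Order statistics are monotone and commute with translations, and the trimming is symmetric. At least $j$ of the $f+j$ largest entries have their index in $S$, which gives the second claim. Averaging it over $j=1,\dots,c$ gives the third. ∎

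**Lemma 2.** *If $I\subseteq S$ and $|I|\ge c$, then $\|\bar x_I-\mu\|\le R:=e_*+\lambda_*\epsilon$.*

*Proof.* The vector $\bar x_I$ is the average of the means of the $c$-element subsets of $I$, so we may assume $|I|=c$. Then

$$
\bar u_I-\bar u_S=\lambda_*(\bar u_I-\bar u_{S\setminus I})=-\frac fc(\bar u_{S\setminus I}-\bar u_S).
$$

The middle expression has norm at most $\lambda_*D$, and the last has norm at most $f\kappa/c$. The first identity, applied to the $\delta_i$, gives $\|\bar\delta_I\|\le\lambda_*(\nu_c+\nu_f)$. ∎

The next lemma is the reason for equation (3). If more than $f$ honest clients lose weight, then some Byzantine clients must have low scores, and the two effects offset each other.

**Lemma 3.** *Consider any aggregation step. Let $A$ be the first $f$ members of $S$ in the score order, and put*

$$
W=\sum_{i=1}^n\alpha_i,\qquad\theta=\sum_{b\in\mathcal B}\alpha_b-\sum_{i\in S\setminus A}(1-\alpha_i).
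$$

*Then $0\le\theta\le\lambda_*W$ and*

$$
\sum_{i\in S\setminus A}(1-\alpha_i)s_i'+\sum_{b\in\mathcal B}\alpha_bs_b\le f\tau .
$$

*Proof.* Since $\alpha_bs_b=\tau-(\tau-s_b)_+$, the last claim is equivalent to

$$
\sum_{i\in S\setminus A}(1-\alpha_i)s_i'\le\sum_{b\in\mathcal B}(\tau-s_b)_+ .\tag{6}
$$

Let $U=\{i:s_i>\tau\}$. If $U$ misses $S\setminus A$, then (6) and $\theta\ge0$ are immediate.

Otherwise $A\subseteq U$. Since $\tau\ge\min_{i\in Q}s_i$, the set $U$ is an initial segment of the order, of length $f+j$ for some $1\le j<f$. It contains at most $j$ members of $\mathcal B$, so at least $f-j$ members of $\mathcal B$ lie outside $U$. The $f-j$ members of $Q\setminus U$ have the highest scores outside $U$. Therefore

$$
\sum_{b\in\mathcal B}(\tau-s_b)_+\ge\sum_{i\in Q}(\tau-s_i)_+=\sum_{i\in Q}(1-\alpha_i)s_i' .
$$

Every member of $(S\setminus A)\cap U$ comes after the $f$ members of $A$, so it belongs to $Q$. This proves (6). In the present case, the left side of (6) strictly exceeds $\tau\sum_{S\setminus A}(1-\alpha_i)$, and the right side is at most $\tau\sum_{\mathcal B}\alpha_b$. Hence $\theta>0$.

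In both cases, $\theta\le f$ and $W=\theta+c+\sum_{i\in A}\alpha_i$. So $\theta/W\le\theta/(\theta+c)\le f/m$. ∎

**Lemma 4 (Aggregation error).** *Let $\beta_0=\lambda_*(D+7\epsilon)$.*

*(a) We have $\|z_0-\mu\|\le\beta_0$.*

*(b) If $\|z_k-\mu\|\le\beta$ and $e_*\le\beta\le\beta_0$, then*

$$
\|z_{k+1}-\mu\|\le E+\lambda_*(\beta-E)_+,\qquad\text{where } E=\lambda_*\big(\min\{D,\kappa+\beta\}+7\epsilon\big).
$$

*Proof.* We treat both parts together. In (a), put $\Gamma=D$ and $\beta=0$. In (b), put $\Gamma=\min\{D,\kappa+\beta\}$. In both, let $G=\Gamma+4\epsilon$ and $E=\lambda_*(G+3\epsilon)$. Then

$$
R\le E\le2G,\qquad\kappa+\epsilon\le G,\qquad\beta\le2G.\tag{7}
$$

Here $R\le E$ follows from $e_*\le\lambda_*D$ and $e_*\le\lambda_*(\kappa+e_*)$. The second inequality uses $\kappa\le D$. The third is clear if $\Gamma=\kappa+\beta$, and follows from $\beta\le\beta_0$ if $\Gamma=D$.

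*Step 1: the scores.* For $i\in S$, Lemma 1 gives $r_i\le D+\|\delta_i\|+\nu_c$. In (b), we also have $\|x_i-z_k\|\le\kappa+\|\delta_i\|+\beta$. Thus

$$
s_i\le\Gamma+\nu_c+\|\delta_i\|,\qquad i\in S.\tag{8}
$$

In (b), the triangle inequality, Lemma 1 and (7) give, for every $i\in[n]$,

$$
\big|r_i-\|x_i-z_k\|\big|\le\mathrm{TM}\big((\|x_j-z_k\|)_{j}\big)\le\kappa+\nu_c+\beta\le3G .
$$

So $s_i'\le s_i+3G$. This also holds in (a), where $s'=s$.

*Step 2: the threshold satisfies $\tau\le G$.* Let $X=\sum_{i\in Q}(s_i-\Gamma-\nu_c)_+$. By Lemma 1, the scores in $Q$ are dominated term by term by those in $A$. Hence (8) gives $X\le f\nu_f$.

Suppose that $\tau>G$. If $s_i>\tau$, then $s_i'\le4s_i$, so $(1-\alpha_i)s_i'\le4(s_i-\tau)$. Equation (3) now yields

$$
f(\tau-\Gamma-\nu_c)-X\le\sum_{i\in Q}(\tau-s_i)\le3\sum_{i\in Q}(s_i-\tau)_+\le3X .
$$

So $\tau\le\Gamma+\nu_c+4\nu_f\le G$, a contradiction.

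*Step 3: a common reference value.* Let $z$ be the output of the step. Choose a linear functional $v$ of dual norm at most one with $v(z-\mu)=\|z-\mu\|$. Put $y_i=v(x_i-\mu)$, so that $\sum_{i\in S}y_i=0$.

Since $|y_i-y_j|\le\|x_i-x_j\|$, Lemma 1 gives $|y_i-\mathrm{TM}(y)|\le r_i$ for all $i\in[n]$. Lemmas 1 and 2 give $\mathrm{TM}(y)\le R$. In (b), we also have $|y_i-v(z_k-\mu)|\le\|x_i-z_k\|$.

Define $a=\mathrm{TM}(y)$ in (a), and $a=\max\{\mathrm{TM}(y),v(z_k-\mu)\}$ in (b). Then

$$
a\le\max\{E,\beta\},\qquad a-s_i'\le y_i\le a+s_i\quad\text{for all }i\in[n].\tag{9}
$$

*Step 4: the clients in $A$.* Let $A'=\{i\in A:y_i<E\}$. Since $|S\setminus A'|\ge c$, Lemma 2 and $R\le E$ give

$$
\sum_{i\in A'}(E-y_i)=|A'|E+\sum_{i\in S\setminus A'}y_i\le mE .
$$

For $i\in S$, (7) gives $E-y_i\le E+\kappa+\|\delta_i\|\le3(G+\|\delta_i\|)$. By (8) and Step 2, both $s_i$ and $\tau$ are at most $G+\|\delta_i\|$. Hence

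$$
1-\alpha_i\le1-\frac{\tau}{G+\|\delta_i\|}=\Big(1-\frac\tau G\Big)+\frac\tau G\cdot\frac{\|\delta_i\|}{G+\|\delta_i\|}.
$$

We drop the nonpositive terms from $A\setminus A'$, combine these bounds, and use $mE=f(G+3\epsilon)$:

$$
\sum_{i\in A}(1-\alpha_i)(E-y_i)\le\Big(1-\frac\tau G\Big)mE+\frac{3\tau}{G}f\epsilon=mE-f\tau .\tag{10}
$$

*Step 5: summation.* Since $\sum_{i\in S}y_i=0$,

$$
W(\|z-\mu\|-E)=\sum_{i=1}^n\alpha_i(y_i-E)=-mE+\sum_{i\in S}(1-\alpha_i)(E-y_i)+\sum_{b\in\mathcal B}\alpha_b(y_b-E).\tag{11}
$$

By (9) and Lemma 3, the terms from $S\setminus A$ and $\mathcal B$ sum to at most

$$
\sum_{i\in S\setminus A}(1-\alpha_i)(s_i'+E-a)+\sum_{b\in\mathcal B}\alpha_b(s_b+a-E)\le f\tau+\theta(a-E).
$$

Together with (10), this bounds (11) by $\theta(a-E)\le\lambda_*W(\beta-E)_+$. Dividing by $W$ proves both parts. ∎

**Proof of Proposition 2.** Define

$$
E_k=\lambda_*\big(\min\{D,\kappa+\beta_k\}+7\epsilon\big),\qquad
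\beta_{k+1}=\max\{E_k,\ (1-\lambda_*)E_k+\lambda_*\beta_k\}.
$$

If $\beta_k\in[e_*,\beta_0]$, then $E_k$ and $\beta_{k+1}$ lie in the same interval. By Lemma 4 and induction, $\|z_k-\mu\|\le\beta_k\le\beta_0$ for all $k$. If $e_*=\lambda_*D$, the claim follows from (5).

Otherwise $e_*=f\kappa/c<\lambda_*D\le2\lambda_*\kappa$. This forces $\lambda_*<1/2$ and $f/c<2\lambda_*$. The number $\beta_\infty=\frac fc(\kappa+7\epsilon)$ satisfies $\beta_\infty=\lambda_*(\kappa+\beta_\infty+7\epsilon)$. Hence $E_k-\beta_\infty\le\lambda_*(\beta_k-\beta_\infty)$, and

$$
(\beta_{k+1}-\beta_\infty)_+\le(2\lambda_*-\lambda_*^2)(\beta_k-\beta_\infty)_+\le\tfrac34(\beta_k-\beta_\infty)_+ .
$$

Also, $\beta_0-\beta_\infty\le\lambda_*D-e_*$ and $\beta_\infty\le e_*+14\lambda_*\epsilon$. So $\beta_K\le e_K+14\lambda_*\epsilon$. We conclude by (5) and $14\sqrt2<20$. ∎

#### B.1.1 Proof for the Main Proposition

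Fix a round $t$, and let $\zeta_i=g_i^t-\nabla\mathcal L_i(w^t)$ for $i\in\mathcal H$. Apply Proposition 2 with $S=\mathcal H$ and

$$
u_i=\nabla\mathcal L_i(w^t)+\bar\zeta_{\mathcal H},\qquad\delta_i=\zeta_i-\bar\zeta_{\mathcal H},\qquad\nu^2=\frac1m\sum_{i\in\mathcal H}\|\zeta_i\|^2 .
$$

Whatever the Byzantine clients send,

$$
\|\hat g^t-\nabla\mathcal L(w^t)\|\le e_K+20\nu\sqrt{f/c}+\|\bar\zeta_{\mathcal H}\| .
$$

Assumptions 1 and 2 and independence give $\mathbb E\nu^2\le\sigma^2/B$ and $\mathbb E\|\bar\zeta_{\mathcal H}\|^2\le\sigma^2/(mB)$. By Minkowski's inequality,

$$
\mathbb E\|\hat g^t-\nabla\mathcal L(w^t)\|^2\le e^2.\tag{12}
$$

Assumption 4 and $\eta\le1/L$ give

$$
\mathcal L(w^{t+1})-\mathcal L(w^t)\le-\eta\langle\nabla\mathcal L(w^t),\hat g^t\rangle+\frac\eta2\|\hat g^t\|^2
=-\frac\eta2\|\nabla\mathcal L(w^t)\|^2+\frac\eta2\|\hat g^t-\nabla\mathcal L(w^t)\|^2 .
$$

Summing over $t$, using $\mathcal L(w^T)\ge\inf\mathcal L$ and taking expectations proves (4). ∎

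The last step shows that (12) implies (4) for any AGR. We use this below.

### B.2 Proof for Proposition 3

**Part (a).** Members of $S$ conflict only with members of $\mathcal B=[n]\setminus S$. So $\phi_i\le f<n/2$ on $S$, the weights on $S$ are positive, and $h\le f$. Put $\mu=\bar x_S$ and $E=f\hat D/m$, and define $y_i$ as in Step 3 above. Identity (11) holds for any weights, so it suffices to show that its right side is nonpositive. As in Lemma 2,

$$
\|\bar x_I-\mu\|\le(1-|I|/m)\hat D\qquad\text{for nonempty } I\subseteq S.\tag{13}
$$

*Honest terms.* Let $J=\{i\in S:\phi_i>h\}$ and $j=|J|\le h$. We have $1-\alpha_i=0$ on $S\setminus J$, and $1-\alpha_i\le(f-h)/(n-h)$ on $J$. Let $J'=\{i\in J:y_i<E\}$. By (13) and $|J'|\le j<n/2$,

$$
\sum_{i\in J'}(E-y_i)\le\frac{|J'|(n-|J'|)}m\hat D\le\frac{j(n-j)}m\hat D .
$$

With $\omega=(f-h)\hat D/m$, it follows that

$$
\sum_{i\in S}(1-\alpha_i)(E-y_i)\le\omega\,\frac{j(n-j)}{n-h}.\tag{14}
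$$

*Byzantine terms.* If $b\in\mathcal B$ and $\phi_b<n/2$, then $x_b$ is within $\hat D$ of at least $m-\phi_b>0$ members of $S$, and hence of their mean. By (13),

$$
y_b-E\le\frac{n-2f+\phi_b}{m}\hat D .
$$

There are three cases.

- If $\phi_b\le h$, then $\alpha_b=1$ and $\alpha_b(y_b-E)\le\hat D-\omega$.
- If $h<\phi_b<n/2$, then
$$
\alpha_b(y_b-E)\le\frac{(n-h)(n-2f+\phi_b)}{m(n-2h+\phi_b)}\hat D=\hat D-\omega\,\frac{n-\phi_b}{n-2h+\phi_b}\le\hat D-\omega\,\frac h{n-h}.
$$
The last step uses $(n-\phi_b)(n-h)-h(n-2h+\phi_b)=\frac12(n-2h)^2+n(\frac n2-\phi_b)\ge0$.
- If $\phi_b\ge n/2$, then $\alpha_b(y_b-E)=0\le\hat D-\omega$.

At most $h-j$ members of $\mathcal B$ have $\phi_b>h$, so at least $f-h+j\ge j$ fall in the first case. Since $h/(n-h)\le1$, the bound of the second case holds for every member. Using $(f-j)h\ge(h-j)j$, we obtain

$$
\sum_{b\in\mathcal B}\alpha_b(y_b-E)\le f\hat D-\omega\Big(j+\frac{(f-j)h}{n-h}\Big)\le f\hat D-\omega\,\frac{j(n-j)}{n-h}.\tag{15}
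$$

The right sides of (14) and (15) sum to $f\hat D=mE$. Hence (11) is nonpositive.

**Part (b).** Let $\zeta_i$ be as in Appendix B.1.1 and $M=\max_{i\in\mathcal H}\|\zeta_i\|$. The honest messages have diameter at most $D+2M$. If $2M\le\gamma D$, part (a) applies.

Otherwise $\hat D\le D+2M\le4M/\gamma$. Every input of positive weight is within $\hat D$ of more than $n/2$ inputs, and one of these is honest. If all weights vanish, the fallback ball has radius at most $D+2M$ and contains an honest input. Either way, the output is within $2(D+2M)\le8M/\gamma$ of the mean of the honest messages.

In all cases,

$$
\|\hat g^t-\nabla\mathcal L(w^t)\|\le\lambda_*\hat D+8M/\gamma+\|\bar\zeta_{\mathcal H}\| .
$$

Since $\mathbb EM^2\le n\sigma^2/B$, Minkowski's inequality gives (12) with the stated $e$. ∎

### B.3 Proof for Propositions 4 and 5

**Lemma 5.** *Fix $x_1,\dots,x_n\in\mathbb R^d$ and a random set $S$ of size $m$ such that $(x_i)_{i\in S}$ always has radius at most $\kappa$ and diameter at most $D$. For every algorithm, there is a quadratic instance with parameters $L,\kappa,D$ and $\sigma=0$ on which*

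$$
\mathbb E\|\nabla\mathcal L(\hat w)\|^2\ge\mathbb E\|\bar x_S-\mathbb E\bar x_S\|^2 .
$$

*Proof.* Give client $i$ the loss $\frac L2\|w-x_i/L\|^2$, set $\mathcal H=S$, and let the Byzantine clients follow the protocol with their own losses. Then $\hat w$ is independent of $S$, and $\nabla\mathcal L(\hat w)=L\hat w-\bar x_S$. The inequality holds on average over $S$, and hence for some value of $S$. ∎

**Proof of Proposition 4.** Let $\ell=\min\{D,\ m\kappa/\max\{f,c\}\}$. On a line, place $f$ points at $-\ell$, $c$ points at $0$ and $f$ points at $\ell$. Let $S$ omit one of the two outer groups, chosen uniformly. Its diameter is $\ell\le D$, and its radius is $\ell\max\{f,c\}/m\le\kappa$. Its mean is $\pm\lambda_*\ell$, and $\lambda_*\ell=\min\{e_*,\kappa\}$. Apply Lemma 5. ∎

**Proof of Proposition 5.** Propositions 1 and 4 with $D=2\kappa$ settle the case $f\le n/3$, and give $F_d\ge\kappa$ for $f>n/3$. For $d=1$, the median lies in the range of the honest inputs. So (12) holds with $e=\kappa$, and $F_1\le\kappa$.

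*Upper bound in all dimensions.* Call a set of $m$ inputs a candidate if its radius is at most $\kappa$. The honest set is a candidate. Consider the AGR that outputs the center of the smallest ball containing all candidate means. Translate this center to $0$, and let $\rho$ be the radius of the ball.

The center of a smallest enclosing ball lies in the convex hull of the points on its boundary. So there is a random candidate $S$ with $\|\bar x_S\|=\rho$ and $\mathbb E\bar x_S=0$. Any two candidates share an input, so their means are within $2\kappa$ of each other. Therefore $\langle x,\bar x_S\rangle$ has variance at most $\kappa^2\|x\|^2$ for every fixed $x$.

Let $\pi_i=\Pr(i\in S)$. Then $\sum_i(1-\pi_i)=f$ and $\sum_i\pi_i\|x_i\|^2\le m(\rho^2+\kappa^2)$. Two applications of Cauchy–Schwarz give

$$
m\rho^2=\sum_i\mathrm{Cov}\big(\mathbf 1_{i\in S},\langle x_i,\bar x_S\rangle\big)\le\kappa\sum_i\sqrt{\pi_i(1-\pi_i)}\,\|x_i\|\le\kappa\sqrt{fm(\rho^2+\kappa^2)} .
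$$

Thus $\rho^4\le\kappa^2(\rho^2+\kappa^2)$, and (12) holds with $e^2=\frac{1+\sqrt5}2\kappa^2$.

*Strict lower bound.* Scale so that $\kappa=1$, and put $k=c+2$. The hypotheses say that $f\ge k+2$ and $d\ge k$. Let $v_1,\dots,v_k\in\mathbb R^{k-1}$ be unit vectors with sum $0$ and pairwise inner products $-1/(k-1)$. For small $\varepsilon>0$, put

$$
\psi=2(k-1)\varepsilon,\qquad\ell_-=\sqrt{1-\varepsilon^2},\qquad\ell_+=\sqrt{1+3\varepsilon^2-\psi^2}.
$$

Place $n=k+2f-2$ points in $\mathbb R\times\mathbb R^{k-1}$:

- $k$ middle points $(0,\varepsilon v_j)$;
- $f-2$ left points at $(-\frac m{f-2}\ell_-,0)$;
- $f$ right points with first coordinate $\frac m{f-1}\ell_+$, where the second component of the $j$-th one is $(m\psi-\varepsilon)v_j$ for $j\le k$ and $0$ for $j>k$.

Let $S_0$ consist of the middle and left points. It has size $m$ and mean $(-\ell_-,0)$. The middle points are at distance $1$ from this mean, and the left points at distance $k\ell_-/(f-2)\le1$.

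For $j\in[k]$, let $S_j$ consist of the middle and right points, except the $j$-th point of each group. It has size $m$ and mean $(\ell_+,-\psi v_j)$. Its middle points are at squared distance

$$
\ell_+^2+\varepsilon^2+\psi^2-\frac{2\varepsilon\psi}{k-1}=1
$$

from this mean. The distances of its right points tend to $(k-1)/(f-1)<1$ as $\varepsilon\to0$. So all these sets have radius at most $1$ when $\varepsilon$ is small.

Choose $S_0$ with probability $1/2$ and each other $S_j$ with probability $1/(2k)$. Then

$$
\mathbb E\|\bar x_S-\mathbb E\bar x_S\|^2=\frac{1-\varepsilon^2}2+\frac{1+3\varepsilon^2}2-\frac{(\ell_+-\ell_-)^2}4=1+\varepsilon^2-\mathcal O(\varepsilon^4),
$$

where the implied constant depends only on $k$. This exceeds $1$ for small $\varepsilon$, and Lemma 5 gives $F_d>1$. ∎

### B.4 Comparison with Recent Works

The table lists guarantees on the aggregation error for $\sigma=0$. By Appendix B.1.1, each is also a guarantee on the error floor.

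| Rule | Guarantee | Requirements |
|---|---|---|
| Rules analyzed through mean-square robustness (Allouah et al., 2023) | at best $\sqrt{\frac f{n-2f}}\,\kappa$ | $f$ known |
| MDA (Farhadkhani et al., 2022) | $\frac{2f}{n-f}D$ | $f$ known, subset search |
| Trimmed mean (Farhadkhani et al., 2022) | $\min\{2\sqrt{n-f},\sqrt d\}\frac f{n-f}D$ | $f$ known |
| FABA, as analyzed by Peng et al. (2024) | $\frac{2f}{n-3f}\kappa$ | $f$ known, $f<n/3$ |
| Centered clipping (Sharma et al., 2026) | $\frac f{n-2f}\kappa$ | $f$ and $\kappa$ known, good initial center |
| **SIW**, any $K\ge0$ | $\frac f{n-f}D$ | $f$ known |
| **SIW**, $K\to\infty$ | $\min\{\frac f{n-f}D,\frac f{n-2f}\kappa\}$ | $f$ known |
| **CCW** | $\frac f{n-f}D$ | $D$ known |

**The difference from guarantees in terms of $D$.** SIW halves the bound for MDA and runs in polynomial time. By Proposition 4, no further improvement in terms of $D$ is possible.

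**The difference from guarantees in terms of $\kappa$.** Since $4f(n-2f)\le(n-f)^2$, we always have $e_*\le2\lambda_*\kappa\le\kappa\sqrt{f/(n-2f)}$. The gain over the mean-square guarantee is unbounded both as $f/n\to0$ and as $f/n\to1/2$, though that guarantee applies under a weaker assumption. At $n=2f+1$, the mean-square and clipping guarantees are $\sqrt f\,\kappa$ and $f\kappa$, whereas $e_*<2\kappa$.
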